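# Limits of local averaging for inter-regional correlation estimation in functional magnetic resonance imaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Eight of the nine inter-regional correlation estimators studied by Achard et al. (2023) for functional magnetic resonance imaging (fMRI) compute a statistic on a small block of voxels and average it over many blocks. We ask how far this construction can be improved when the local statistic is arbitrary and the blocks may overlap.

Consider two regions of $N$ voxels and $B$ blocks, chosen independently of the data, with at most $k$ voxels per region. We use the Gaussian model with one signal per region, white noise, and a noise-to-signal variance ratio of at most $\kappa$. Put $\Lambda=\min\{\log(eB),\,k\log(eN/k)\}$ and assume high noise, $\kappa\ge k^2\Lambda^6$. We prove that every such average needs at least of order $\kappa^2/\min\{N^2,k^2\Lambda^3\}$ time points to reach a fixed small worst-case mean squared error. For $k\ge3$ and every $B$, we construct an estimator that attains this order when $k\le N^\theta$ with $\theta<1/3$ fixed, or when $k\ge N^{2/5}$. In between, it is within a factor of order $\log^3N$.

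In this regime, averaging over spatial neighbourhoods shortens the scan by a factor of order at most $\log^3N$, whatever statistic is averaged. Using all overlapping blocks gives the order $\kappa^2/(k^5\log^3N)$ for $3\le k\le N^\theta$. The unrestricted order $\kappa^2/N^2$ is first reached at block size $N^{2/5}$, up to a logarithmic factor.

## 1. Introduction

A functional connectome assigns one correlation to each pair of brain regions, while fMRI records a noisy time series in every voxel. The usual estimator correlates the two regional means. Achard et al. (2023) showed that its limit depends on the correlation within each region, and hence on region size. Their eight alternatives work on single voxels or small neighbourhoods and average the local results at the end. They computed the limits for long scans and studied finite-sample behaviour empirically. This leaves open whether a better local statistic would let the final average make full use of a large region.

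*Measurement error* attenuates correlations, and correcting it with replicates goes back to Spearman (1904). Bergholm et al. (2010) used replicates for images. In fMRI, Kang et al. (2012) proposed a ratio of averaged covariances. Lbath et al. (2024) replaced neighbourhoods by clusters and derived long-scan limits for fixed clusters. Liu et al. (2022) developed likelihood inference in a parametric model. We know of no lower bound for the family of local averages as a whole.

*Averaging* reduces variance and leaves bias unchanged. Shamir et al. (2014) showed that this can defeat the averaging of empirical risk minimisers over disjoint subsamples. One can accept a large local variance in exchange for a small bias, a trade-off studied by Doss and Sethuraman (1989) and Derumigny and Schmidt-Hieber (2023). Our blocks share a random signal and may overlap, so large terms can also cancel between blocks. Sums of this kind are the functions of low coordinate degree studied for testing problems by Kunisky (2024). We use two tools from that literature: the Hermite norm calculation of Kunisky et al. (2022), and expansion in the noise alone, as in Schramm and Wein (2022).

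*Polynomial approximation* combined with unbiased estimation of powers is an established method for singular functionals (Lepski et al., 1999; Cai and Low, 2011). The finer resolution of polynomials near an endpoint was exploited by Wu and Yang (2019) and by Carpentier et al. (2021). The latter obtained a factor $\log^{-3/2}$ in a one-sided contamination model, and our exponent $3$ has the same origin. Complex interpolation was used for a statistical extrapolation problem by Polyanskiy et al. (2017).

In this paper, we first define a class containing the eight estimators and every modification of their local statistic. We then prove a lower bound for the whole class and construct an estimator that matches it at high noise, apart from a logarithmic gap in one range of block sizes. The construction uses sparse random matchings of voxels to control the covariance between overlapping blocks. Proofs are in the appendices.

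## 2. Materials and Methods

### 2.1. Definition of the spatial model

We use the Gaussian case of the model of Achard et al. (2023):
$$Y_i(t)=X_i(t)+\varepsilon_i(t)+e(t),\qquad t=1,\dots,T.$$
The signal $X$, the local noise $\varepsilon$ and the global noise $e$ are centred, mutually independent, and i.i.d. in time.

The regions $\mathcal R_1,\mathcal R_2$ contain $N$ voxels each. In $\mathcal R_j$ the signal has variance $\sigma_j^2$ and intra-correlations $\rho_{ii'}$. A signal in $\mathcal R_1$ and a signal in $\mathcal R_2$ have correlation $r$, which we wish to estimate. The local noise has variance $\sigma_\varepsilon^2$ and correlations $\eta_{ii'}$, which vanish between regions and at distances of $p$ or more. We assume
$$0<\sigma_\varepsilon^2\le\kappa\min(\sigma_1^2,\sigma_2^2).\tag{1}$$

The *homogeneous model* $\mathcal H(\kappa)$ has $\rho\equiv1$, white local noise and no global noise. Its unknown parameters are $r\in[-1,1]$ and the three variances in (1). A worst-case lower bound for $\mathcal H(\kappa)$ also holds for the full model.

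### 2.2. Local averages: notation and definition

We write $\bar Y_E$ for the mean over a set $E$ of voxels, $\bar\rho_{E,E'}$ for the mean of $\rho_{ii'}$ over $E\times E'$, and $\bar\eta_E$ for the mean of $\eta_{ii'}$ over $E\times E$. The $L^q$ norm is $\|\cdot\|_q$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition.** An estimator is *$(k,B)$-local* if it has the form
$$\widehat r=\sum_{b=1}^Bf_b(\mathbf Y_{V_b}),\tag{2}$$
where each block $V_b\subset\mathcal R_1\cup\mathcal R_2$ has at most $k$ voxels in each region and $\mathbf Y_{V_b}$ collects their complete time series. The $f_b$ are arbitrary real measurable functions, and they may also use all voxels outside the two regions. The blocks and functions may be drawn at random, independently of the data. The value $B=\infty$ allows any finite number of terms.

### 2.3. Existing inter-correlation estimators

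Apart from the correlation of averages, all the estimators of Achard et al. (2023) are local. For neighbourhoods of $n_\nu$ voxels, the block sizes are as follows.

| Methods | AC, D | R, RD | $\ell$CA, $\ell$D | $\ell$R, $\ell$RD |
|---|---|---|---|---|
| $k$ | $1$ | $2$ | $n_\nu$ | $2n_\nu$ |

A block is determined by at most four centres. After equal blocks are merged, $B\le N^4$, however many draws are made. The estimator of Lbath et al. (2024) is also local when its clusters are fixed or learned from independent data.

### 2.4. Two further estimators

#### 2.4.1. Pooled replicates (method PR)

Our benchmark is a version of the ratio of averaged covariances of Kang et al. (2012). Choose sets $E_{jb},E'_{jb}\subset\mathcal R_j$ for $b=1,\dots,B$, and put
$$\widehat s_j=\frac1{BT}\sum_{b,t}\bar Y_{E_{jb}}(t)\bar Y_{E'_{jb}}(t),\qquad \widehat s_{12}=\frac1{BT}\sum_{b,t}\bar Y_{E_{1b}}(t)\bar Y_{E_{2b}}(t).$$
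Let $\widehat r^{\rm PR}$ be $\widehat s_{12}/\sqrt{|\widehat s_1\widehat s_2|}$, truncated to $[-2,2]$. Unlike (2), it divides after averaging over $b$.

#### 2.4.2. Polynomials on matchings (method M)

This method builds voxel weights whose sum estimates $1/\sigma_j$.

Let $k\ge3$ be odd. Choose a degree $m=Lh$, with either $L=1$ and $1\le h\le(k-1)/2$, or $L\ge2$ and $h=(k-1)/2$. Put $n=\lfloor T/(5L)\rfloor$ and take five disjoint periods of $n_0=Ln$ time points. Each region has its own pilot period and its own main period, the latter cut into $L$ segments of length $n$. Steps 1–3 apply to a set $V$ of $k$ voxels in one region.

*Step 1: estimate a scale.* Over the pilot period, let $\widehat u_V$ be the mean of $\bar Y_V(t)^2$, and let $\widehat s_V$ be the mean of $Y_i(t)Y_{i'}(t)$ over $t$ and distinct $i,i'\in V$. With the constant $C_0$ of Lemma C.2, set
$$\chi=C_0\sqrt{m/n_0},\qquad \widehat\beta_V=2\{\max(\widehat s_V,0)+\chi\widehat u_V\},\qquad K=3(2+\chi\kappa/k).$$
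Lemma C.1 gives a polynomial $P$ of degree at most $m$ that approximates $x^{-1/2}$ on $[1/K,1]$. Write
$$P_V(x)=\widehat\beta_V^{-1/2}P(x/\widehat\beta_V)=\sum_l P_{V,l}\,x^l.$$

*Step 2: draw a frame $(i_0,F)$.* Draw $i_0$ uniformly from $V$. For each segment, independently draw a uniform matching with $h$ edges in $V\setminus\{i_0\}$. Let $F$ be the resulting set of $m$ edges, each labelled by its segment. If $L\ge2$, condition $F$ to be *sparse*: every nonempty subset with $l$ edges covering $v$ voxels must satisfy
$$(k/v)^{l-v}\le e^{20Lv}.\tag{3}$$

*Step 3: form weights.* For an edge $a$ joining $i$ and $i'$, let $W_a$ be the mean of $Y_i(t)Y_{i'}(t)$ over its segment. Define
$$\Phi=\sum_{A\subset F}\frac{P_{V,\#A}}{\binom m{\#A}}\prod_{a\in A}W_a,\qquad w_i^V=\mathrm E_{\rm frame}\big[\mathbf 1\{i_0=i\}\,\Phi\big].\tag{4}$$

*Step 4: average.* In each region, independently draw $B_0$ uniform sets $V$ and average their weight vectors to obtain $w_j$. Summing over the fifth period, put
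$$\widehat r^{\rm M}=\frac1{n_0}\sum_t\Big(\sum_{i\in\mathcal R_1}w_{1i}Y_i(t)\Big)\Big(\sum_{i\in\mathcal R_2}w_{2i}Y_i(t)\Big).$$
Since $w^V$ uses only the series in $V$ and vanishes outside $V$, this estimator is $(k,B_0^2)$-local.

### 2.5. Evaluation criterion

Fix $\gamma\in(0,1/2]$. For $1\le k\le N$, the *scan length* $T^*(k,B)$ is the smallest $T\ge1$ for which some $(k,B)$-local estimator satisfies
$$\sup_{\mathcal H(\kappa)}\|\widehat r-r\|_2\le\gamma.$$
The estimator may depend on $\kappa$. The case $k=N$ allows every estimator. We use the notation
$$\Lambda=\min\Big\{\log(eB),\ k\log\frac{eN}k\Big\},\qquad \Lambda_1=\min\Big\{\log(eB),\ k\Big(1+\log_+\frac N{k^3}\Big)\Big\},$$
where $\log_+=\max(\log,0)$. Note that $1\le\Lambda_1\le\Lambda$.

## 3. Results

### 3.1. A lower bound for every local average

The lower bound allows general intra-correlations. Take white local noise with $\sigma_\varepsilon=1$. Fix $r_0\in(0,1]$, any intra-correlations compatible with $r=\pm r_0$, and any global noise variance. Signals outside the two regions have a fixed law and are independent of those inside. The only unknowns are the sign of $r$ and the common variance $x=\sigma_1^2=\sigma_2^2$.

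**Theorem 1.** *Let $1<q\le2$, $B<\infty$ and $\lambda\ge\max(1,\log B)$. Suppose that*
$$\tau:=\Big(\frac2{q-1}\Big)^{1/2}\Big(\frac{k^2(T+\lambda)\lambda^3}{\kappa^2}\Big)^{1/4}<\lambda.$$
*Then every $(k,B)$-local estimator satisfies*
$$\sup_{x\ge1/\kappa,\ r=\pm r_0}\|\widehat r-r\|_q\ge r_0e^{-\tau}.$$

Allowing $q<2$ makes the bound informative for estimators with infinite variance.

### 3.2. Attainable accuracy

**Proposition 1.** *Assume (1) and no global noise. Suppose that the $2B$ sets used by method PR in each region are at mutual distances of at least $p$. Suppose also that each set has $\bar\eta_E\le\bar\eta$, and that $\bar\rho_{E_{jb},E'_{jb}}=\bar\rho\ge1/2$ for all $j,b$. Then*
$$\|\widehat r^{\rm PR}-r/\bar\rho\|_2\le\frac C{\sqrt T}\Big(1+\frac{\kappa\bar\eta}{\sqrt B}\Big).$$

In $\mathcal H(\kappa)$, take $B=1$ and two disjoint sets of $\lfloor k/2\rfloor$ voxels per region. This gives
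$$T^*(k,1)\le C\gamma^{-2}(1+\kappa^2/k^2),\qquad k\ge2.\tag{5}$$
Method M improves on this when many blocks are allowed.

**Theorem 2.** *For $3\le k\le N$, $1\le B\le\infty$ and $\kappa>0$,*
$$T^*(k,B)\le C_\gamma\Big(\frac{\kappa^2}{\min\{N^2,k^2\Lambda_1^3\}}+k^2\Lambda^9\Big),$$
*where $C_\gamma$ depends only on $\gamma$.*

### 3.3. Summary of scan lengths

**Corollary 1.** *For all $1\le k\le N$, $B$ and $\kappa$,*
$$T^*(k,B)\ge\max\Big\{\frac{\kappa^2}{512\,k^2\Lambda^3}-2\Lambda,\ \frac{\kappa^2}{128\,N^2}\Big\}.\tag{6}$$
*If $k\ge3$ and $\kappa\ge k^2\Lambda^6$, then*
$$\frac{c\,\kappa^2}{\min\{N^2,k^2\Lambda^3\}}\le T^*(k,B)\le\frac{C_\gamma\,\kappa^2}{\min\{N^2,k^2\Lambda_1^3\}}.\tag{7}$$
*The two sides of (7) have the same order in each of these cases:*

- *$k\le N^\theta$ for a fixed $\theta<1/3$, with constants depending on $\theta$;*
- *$k\ge N^{2/5}$;*
- *$\log(eB)\le k$.*

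*Their orders never differ by more than a factor $\log^3(eN)$.*

| Estimators | Scan length | Status |
|---|---|---|
| Local, one block | $\kappa^2/k^2$ | necessary and sufficient |
| Local, at most $N^4$ blocks | $\kappa^2/(k^2\log^3N)$ | necessary and sufficient |
| Local, any number of blocks | $\kappa^2/(k^5\log^3N)$ | necessary and sufficient |
| Method PR on $\lfloor N/k\rfloor$ disjoint blocks | $\kappa^2/(kN)$ | sufficient |
| Unrestricted | $\kappa^2/N^2$ | necessary and sufficient |

**Table 1.** Orders of magnitude in $\mathcal H(\kappa)$, for $3\le k\le N^\theta$ with $\theta<1/3$ and $\kappa\ge\max(N,k^2\Lambda^6)$. The lower bound in the second row also holds for $k=1,2$, and applies to the eight methods of Section 2.3.

## 4. Discussion

### 4.1. The order of averaging and division limits accuracy

For the replicate estimators R and RD, inequality (6) requires a scan length of order at least $\kappa^2/\log^3N$ at high noise. This remains true after any change to the local statistic, including bias correction, shrinkage, or replacement by a likelihood estimate.

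In $\mathcal H(\kappa)$, method PR needs only order $1+\kappa^2/N$ time points, using disjoint pairs of voxels. Under the assumptions of Proposition 1 its limit is $r/\bar\rho$, the same as for the corresponding replicate estimator. Moving the division outside the average therefore keeps the robustness to intra-correlation and gives a gain that no local statistic can provide.

### 4.2. Overlap between blocks changes the exponent

A block of $k$ voxels locates the ratio $\sigma_j^2/\sigma_\varepsilon^2$, when it is small, within an interval of length about $\sqrt{m/T}/k$. The failure probability is exponentially small in $m$. A polynomial of degree $m$ then resolves a fraction $m^{-2}$ of that interval near zero. Equating the resulting resolution to $1/\kappa$ gives $T\asymp\kappa^2/(k^2m^3)$.

The variance of the local statistic grows exponentially with $m$, so the number of distinct blocks limits the degree. Polynomially many blocks allow degree of order $\log N$. All $k$-subsets together allow degree of order $k\log N$ when $k\le N^\theta$.

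By (7), the unrestricted order $\kappa^2/N^2$ requires $k\gtrsim N/\log^{3/2}N$ when $B\le N^4$. With any number of blocks, $k\ge N^{2/5}$ is sufficient and $k\gtrsim N^{2/5}/\log^{3/5}N$ is necessary.

### 4.3. Limitations

First, Theorem 1 concerns moments of a sum of the form (2). It does not cover a nonlinear operation applied after the sum, including truncation, or blocks selected from the same data.

Second, Theorem 2 is proved only for the homogeneous model and $k\ge3$. Method M uses scattered blocks, possibly exponentially many, and serves to establish sharpness. A logarithmic gap remains for block sizes from about $N^{1/3}$ to $N^{2/5}$.

Third, the constants and the condition $\kappa\ge k^2\Lambda^6$ are not optimised. The results describe scaling at high noise and do not rank the estimators on a particular dataset.

## Appendix A. Proof of Theorem 1

Let $R$ be the supremum in the theorem, which we may assume finite. Fix a sign of $r$, and put $x_0=1/\kappa$ and
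$$g(z)=\mathrm E_{x_0+z}\,\widehat r-r.$$
Then $|g(z)|\le R$ for $z\ge0$. We will extend this control to $z=-x_0$, where there is no signal.

*Analyticity.* After a fixed linear change of variables, the data have independent centred Gaussian coordinates with variances $1+xd_l$, where $d_l\ge0$. Take any $x_1\ge x_0$. For complex $x$ close to $[0,x_1]$, the modulus of the density is at most a constant times the density at $x_1+1$. The estimator is integrable at $x_1+1$. Hence $g$ is well defined and real analytic on $[-x_0,\infty)$.

*Locality of the Hermite coefficients.* Work at $x=x_0$. Write $\widehat r-r=G(\varepsilon,Z)$, where $\varepsilon\in\mathbb R^{2NT}$ is the local noise in the two regions and $Z$ collects all other random variables. Given $Z$, the blocks are fixed. Let $h_\alpha$ be the orthonormal Hermite polynomials in $\varepsilon$. Call $\alpha$ *local* if the set $I$ of voxels on which it is nonzero lies in some block.

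If $\alpha$ is not local, then $\mathrm E[Gh_\alpha\mid Z]=0$. To see this, take an independent copy of $\varepsilon$, and let $\varepsilon^J$ be $\varepsilon$ with the series in $J$ replaced by their copies. Each summand of (2) ignores some voxel of $I$, so
$$\sum_{J\subset I}(-1)^{\#J}G(\varepsilon^J,Z)=0.$$
Multiply by $h_\alpha(\varepsilon)$ and integrate given $Z$. Every term with $J\ne\emptyset$ vanishes, which proves the claim. No integrability of the individual $f_b$ is needed.

*A bound in a complex disc.* Let $U$ be an independent copy of the signal in the two regions, scaled to unit variance. For $z>0$, changing $x_0$ to $x_0+z$ amounts to replacing $\varepsilon$ by $\varepsilon+\sqrt z\,U$. The density of this vector relative to that of $\varepsilon$ has Hermite expansion
$$D_z=\sum_\alpha z^{|\alpha|/2}\frac{\mathrm E\,U^\alpha}{\sqrt{\alpha!}}\,h_\alpha.$$
Only even $|\alpha|$ contribute, so this is a power series in $z$. Let $D_z^{\rm loc}$ be the part with local $\alpha$.

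Put $q'=q/(q-1)$. Gaussian hypercontractivity (Nelson, 1973) states that
$$\Big\|\sum c_\alpha h_\alpha\Big\|_{q'}^2\le\sum(q'-1)^{|\alpha|}|c_\alpha|^2.$$
Let $U'$ be an independent copy of $U$, and let $\Gamma_b$ be the signal correlation matrix on $V_b$. For complex $z$ with $u=|z|/(q-1)<1/(2k)$, we obtain, given $Z$,
$$\begin{aligned}\|D_z^{\rm loc}\|_{q'}^2&\le\sum_b\ \sum_{\alpha\text{ supported in }V_b}u^{|\alpha|}\frac{(\mathrm E\,U^\alpha)^2}{\alpha!}=\sum_b\mathrm E\,e^{u\langle U_{V_b},U'_{V_b}\rangle}\\&=\sum_b\det(\mathrm{Id}-u^2\Gamma_b^2)^{-T/2}\le B(1-4k^2u^2)^{-T/2}.\end{aligned}$$
The last step uses $\operatorname{tr}\Gamma_b^2\le4k^2$.

The same calculation with the single block $\mathcal R_1\cup\mathcal R_2$ shows that the series for $D_z$ converges in $L^{q'}$ for small $z$. For small $z>0$ we therefore have
$$g(z)=\mathrm E[GD_z]=\mathrm E[GD_z^{\rm loc}].$$
By Hölder's inequality, the last expression is holomorphic for $|z|<(q-1)/(2k)$. By the identity theorem, it equals $g$ at all real points $z\ge-x_0$ of this disc. We call this extension $g$ as well. Set
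$$\varrho=\frac{q-1}{2k}\sqrt{\frac\lambda{T+\lambda}}.$$
For $|z|\le\varrho$, Hölder's inequality gives
$$|g(z)|\le R\sqrt B\,(1+\lambda/T)^{T/4}\le R\,e^{3\lambda/4}.$$

*Interpolation.* We use the two-constants theorem (Ransford, 1995). Suppose a function is holomorphic in a bounded domain and continuous on its closure. If its modulus is at most $RM$ on a part of the boundary with harmonic measure $\omega$ at $z$, and at most $R$ on the rest, then its modulus at $z$ is at most $RM^\omega$.

Apply this to the disc $|z|<\varrho$ slit along $[0,\varrho)$. Since $\sqrt{x_0/\varrho}=\tau/\lambda<1$, the domain contains $-x_0$. The map $\zeta=\sqrt{z/\varrho}$ sends it to the upper half-disc, where the arc has harmonic measure $(2/\pi)\arg\{(1+\zeta)/(1-\zeta)\}$. At $z=-x_0$ this gives
$$\omega=\frac4\pi\arctan\frac\tau\lambda\le\frac{4\tau}{\pi\lambda},\qquad\text{so}\qquad|g(-x_0)|\le Re^{3\tau/\pi}\le Re^\tau.$$

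At $x=0$ the law of the data does not depend on the sign of $r$. The single number $\mathrm E_0\widehat r$ is therefore within $Re^\tau$ of both $r_0$ and $-r_0$. Hence $Re^\tau\ge r_0$. ∎

## Appendix B. Proof of Proposition 1

Divide the data in region $j$ by $\sigma_j$, which leaves $\widehat r^{\rm PR}$ unchanged. Each spatial mean now has variance at most $1+\kappa\bar\eta$. Two distinct spatial means have covariance at most $1$ in absolute value.

The statistics $\widehat s_1,\widehat s_2,\widehat s_{12}$ have expectations $\bar\rho,\bar\rho,r$. By the Gaussian fourth-moment formula, each has variance at most
$$\Delta=\frac2T\Big(1+\frac{(1+\kappa\bar\eta)^2}B\Big).$$
If $\widehat s_1,\widehat s_2\ge1/4$, the error is at most $C$ times the sum of the three absolute deviations. The complementary event has probability at most $32\Delta$, and the error there is at most $4$. The mean squared error is thus at most $C\Delta$. ∎

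## Appendix C. Properties of the components of method M

We work in one region of $\mathcal H(\kappa)$, so $Y_i=S+\varepsilon_i$ with $\operatorname{Var}S=\sigma^2$. A factor raised to the power zero is read as $1$.

### C.1. The polynomial

**Lemma C.1.** *For $m\ge1$ and $K\ge1$, there is a polynomial $P$ of degree at most $m$ such that*
$$|\sqrt x\,P(x)-1|\le Ce^{-cm/\sqrt K}\qquad(1/K\le x\le1),$$
$$\sqrt x\,\frac{|P^{(l)}(x)|}{l!}\le\Big(\frac{Cm^2}{l^2}\Big)^l\psi(x)\qquad(x>0,\ 0\le l\le m).$$
*Here $\psi(x)=1$ for $x\le1$, and $\psi(x)=(Cx)^{m+1}$ for $x>1$.*

*Proof.* We approximate the sign function by amplification, as in Diakonikolas et al. (2010). Jackson's theorem approximates a $1$-Lipschitz function on $[-2,2]$ within $C/d$ by a polynomial of degree $d$. It yields an odd polynomial $Q_0$ of degree at most $C\sqrt K$, with $|Q_0|\le1$ on $[-2,2]$ and $Q_0\ge1/2$ on $[K^{-1/2},2]$.

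For odd $d$, let $M_d(y)$ be the expected sign of a sum of $d$ independent $\pm1$ variables with mean $y$. This is an odd polynomial of degree at most $d$, bounded by $1$ on $[-1,1]$. Hoeffding's inequality gives $1-M_d\le2e^{-d/8}$ on $[1/2,1]$.

Let $Q=M_d\circ Q_0$, with the largest odd $d$ such that $d\deg Q_0\le2m+1$. If there is no such $d$, let $Q=0$. Then $P(x)=Q(\sqrt x)/\sqrt x$ satisfies the first claim.

The Bernstein–Walsh inequality (Ransford, 1995) gives $|Q(y)|\le|\zeta|^{2m+1}$, where $y=\zeta+1/\zeta$ and $|\zeta|\ge1$. Consequently $|Q(y)|\le(1+|y|)^{2m+1}$ for all $y$, and $|Q(y)|\le e^{Cm|\operatorname{Im}y|}$ for $|y|\le\sqrt2$. This settles $l=0$.

Let $l\ge1$, $x\le1$ and $t=(l/m)^2$. Take the circle centred at $x$ with radius $t/4$ if $x\ge t/2$, and radius $t$ otherwise. On it,
$$x/2\le|z|\le2,\qquad|\operatorname{Im}\sqrt z|^2=(|z|-\operatorname{Re}z)/2\le t.$$
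Hence $\sqrt x\,|P(z)|\le\sqrt2\,e^{Cl}$, and Cauchy's estimate gives the second claim. For $x>1$, use the circle of radius $x/2$ and the bound $(1+|y|)^{2m+1}$. ∎

### C.2. The pilot scale

Put $u=\sigma^2+\sigma_\varepsilon^2/k$ and $\beta=\sigma^2+\chi u$. Call the pilot *good* if $\beta\le\widehat\beta_V\le3\beta$. When $\chi\le1$, a good pilot has $\sigma^2/\widehat\beta_V\in[1/K,1]$. Lemma C.1 gives
$$\sigma\beta^l\frac{|P_V^{(l)}(\sigma^2)|}{l!}\le\Big(\frac{Cm^2}{l^2}\Big)^l\Xi_V,\tag{8}$$
where $\Xi_V=1$ for a good pilot, and $\Xi_V=\{C\max(1,\beta/\widehat\beta_V)\}^{2m+1}$ for a bad one.

**Lemma C.2.** *There is an absolute constant $C_0\ge7$ such that $\|\Xi_V\mathbf 1_{\rm bad}\|_2\le e^{-m}$ whenever $\chi\le1$.*

*Proof.* The statistics $\widehat s_V$ and $\widehat u_V$ are means of $n_0$ independent Gaussian quadratic forms, with expectations $\sigma^2$ and $u$ and variances at most $4u^2$. By Bernstein's inequality, each deviates by more than $tu$ with probability at most $2e^{-cn_0t^2}$, for $0<t\le1$.

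The pilot is good if $|\widehat s_V-\sigma^2|\le\beta/4$ and $|\widehat u_V-u|\le u/4$. With $y=\beta/(\chi u)\in[1,2/\chi]$, this gives
$$\Pr(\text{bad})\le4e^{-cC_0^2my^2}.$$

We always have $\beta/\widehat\beta_V\le yu/\widehat u_V$. Since $n_0\widehat u_V/u$ is chi-squared with $n_0$ degrees of freedom,
$$\mathrm E(u/\widehat u_V)^d=\prod_{i=1}^d\frac{n_0}{n_0-2i}\le2^d\qquad(d\le n_0/4).$$
We may take $d=8m+4$, because $n_0\ge C_0^2m$. The Cauchy–Schwarz inequality yields
$$\mathrm E[\Xi_V^2\mathbf 1_{\rm bad}]\le(Cy)^{6m}e^{-cC_0^2my^2}.$$
For large $C_0$, this is at most $e^{-2m}$ for all $y\ge1$. ∎

### C.3. The frames

Draw $V$ uniformly among the $k$-subsets of the region, and then draw a frame. Put $\pi_i(A)=\Pr(A\subset F\mid i_0=i)$.

**Lemma C.3.** *If $L\ge2$, condition (3) has probability at least $1/2$ before conditioning. In all cases, summing over the labelled edge sets $A$ with $l\ge1$ edges covering $v$ voxels gives*
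$$\sum_A\pi_i(A)^2\le4\Big(\frac{ek^2}{Nv}\Big)^v\Big(\frac{CLh^2v^2}{k^4l}\Big)^l.$$

*Proof.* Write $(d)_l$ for the falling factorial, which is at least $(d/e)^l$ for $l\le d$. A uniform $h$-matching on $k-1$ voxels contains a given $l$-matching with probability
$$\frac{2^l(h)_l}{(k-1)_{2l}}\le\Big(\frac{34h}{k^2}\Big)^l.$$
This bound multiplies across segments. Among $N$ voxels, the number of labelled edge sets of type $(v,l)$ is at most $(eN/v)^v(eLv^2/l)^l$.

Before conditioning, the expected number of subsets of $F$ of type $(v,l)$ is therefore at most
$$\Big(\frac{ek}v\Big)^v\Big(\frac{17eLv^2}{kl}\Big)^l\le(k/v)^{v-l}e^{18Lv},$$
where we used $(ey/l)^l\le e^y$. For a type violating (3), this is at most $e^{-2Lv}$. Summing over $v\ge2$ and $l\le Lv/2$ gives less than $1/2$.

Given $i_0=i$, the set $V$ contains $v$ other specified voxels with probability at most $(k/N)^v$. Hence $\pi_i(A)\le2(k/N)^v(34h/k^2)^l$. Square this bound and multiply by the number of edge sets. ∎

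## Appendix D. Proof of Theorem 2

### D.1. Choice of parameters

Replacing an even $k$ by $k-1$ affects only the constants, so let $k$ be odd. Put $\mu=\min\{\Lambda_1,(N/k)^{2/3}\}$. It suffices to reach accuracy $\gamma$ when
$$T\ge C_1\Big(\frac{\kappa^2}{k^2\mu^3}+k^2\mu^9\Big).\tag{9}$$
We first choose a small constant $c_1$ and then a large $C_1$, both depending only on $\gamma$. A quantity is called *small* if these choices make it as small as desired, uniformly in all other parameters.

If $\mu<c_1^{-2}$, inequality (5) suffices. Otherwise choose the degree as follows.

- If $c_1\mu<k-1$, take $L=1$ and $h=\min\{\lfloor c_1\mu\rfloor,(k-1)/2\}$.
- If $c_1\mu\ge k-1$, take $h=(k-1)/2$ and $L=\lfloor c_1\mu/h\rfloor$.

In both cases $c_1\mu/2\le m\le c_1\mu$. Take $B_0=\lceil e^{\mu/4}\rceil$, so that $B_0^2\le e^{\mu-1}\le B$.

Put $\delta=\sqrt k\,n^{-1/4}$. Condition (9) gives $\chi\le1$, $n\ge m$, and
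$$m^2\delta\le CC_1^{-1/4},\qquad K/m^2\le C\big(c_1^2+c_1^{-3/2}C_1^{-1/2}\big).\tag{10}$$
Both quantities in (10) are small. Since $\beta\ge\chi\sigma_\varepsilon^2/k$, we also have
$$\frac{\sigma_\varepsilon^4}{n\beta^2}\le\frac{k^2L}m,\qquad\frac{\sigma_\varepsilon^2}{n\beta}\le\delta^2.\tag{11}$$

### D.2. Expansion of the statistic of one frame

Within a segment, regard $S$ and $\varepsilon_i$ as vectors in $\mathbb R^n$, and write $\varepsilon_i=\varepsilon_i^\parallel S/|S|+\varepsilon_i^\perp$ with $\varepsilon_i^\perp\perp S$. For an edge $a$ joining $i,i'$, we have $W_a=\sigma^2+\beta\xi_a+\beta\zeta_a$, where
$$\beta\xi_a=\frac{(|S|+\varepsilon_i^\parallel)(|S|+\varepsilon_{i'}^\parallel)}n-\sigma^2,\qquad\beta\zeta_a=\frac{\langle\varepsilon_i^\perp,\varepsilon_{i'}^\perp\rangle}n.$$
Gaussian moment bounds, $\sigma^2\le\beta$ and (11) give, for $d\ge1$,
$$\|\xi_a\|_d\le\frac{Cd}\beta\Big(\frac{\sigma^2+\sigma\sigma_\varepsilon}{\sqrt n}+\frac{\sigma_\varepsilon^2}n\Big)\le Cd\,\delta.\tag{12}$$
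Let $\mathcal G$ be generated by the pilot data and by $S$ and the $\varepsilon_i^\parallel$ in all segments. Write $\xi_A,\zeta_A$ for products over $a\in A$.

The statistic $\Phi$ in (4) is the unique symmetric function that is affine in each $W_a$ and equals $P_V$ on the diagonal. It can therefore be recentred at $\sigma^2$. This gives $\sigma\Phi=\sum_{A\subset F}\phi_A\zeta_A$, with $\mathcal G$-measurable coefficients
$$\phi_A=\sum_{A'\subset F\setminus A}\frac{\sigma\beta^{l+l'}P_V^{(l+l')}(\sigma^2)}{(l+l')!\,\binom m{l+l'}}\,\xi_{A'},\qquad l=\#A,\quad l'=\#A'.$$

By Hölder's inequality and (12), $\|\xi_{A'}\|_2\le(Cl'\delta)^{l'}$. These variables are independent of the pilot. Moreover,
$$\frac{\binom{m-l}{l'}}{\binom m{l+l'}}=\frac{\binom{l+l'}l}{\binom ml}\le2^{l+l'}\Big(\frac lm\Big)^l.$$
Combining these bounds with (8), Lemma C.2 and (10), we obtain for every fixed frame and $l\ge1$
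$$\|\phi_A\|_2\le2\Big(\frac{Cm}l\Big)^l\sum_{l'\ge0}(Cm^2\delta)^{l'}\le\Big(\frac{Cm}l\Big)^l.\tag{13}$$
For $A=\emptyset$, separate the term $l'=0$ and apply the first part of Lemma C.1 when the pilot is good. This gives
$$\|\phi_\emptyset-1\|_2\le C\big(e^{-cm/\sqrt K}+e^{-m}+m^2\delta\big)=:\epsilon_0,\tag{14}$$
and $\epsilon_0$ is small.

### D.3. Averaging over overlapping blocks

Given $\mathcal G$, the vectors $\varepsilon_i^\perp$ are independent across voxels and segments. They are isotropic Gaussian in dimension $n-1$.

Consider edge sets $A,A'$ that form a matching in each segment. Then $\mathrm E[\zeta_A\zeta_{A'}\mid\mathcal G]=0$ unless they cover the same voxels in every segment. In that case both have the same number $l$ of edges, and the expectation is
$$\Big(\frac{\sigma_\varepsilon^2}{n\beta}\Big)^{2l}(n-1)^{\mathrm{cyc}(A,A')}.$$
Here cycles of the two superposed matchings are counted segment by segment, and a common edge counts as one cycle.

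Fix a perfect matching on $2d$ points. The sum of $(n-1)^{\rm cyc}$ over all second perfect matchings equals $(n-1)(n+1)\cdots(n+2d-3)$. Indeed, by Wick's formula both expressions are the $d$-th moment of a chi-squared variable with $n-1$ degrees of freedom.

Since $n\ge m$, inequality (11) shows that the conditional Gram matrix of the $\zeta_A$ has row sums at most $(3k^2L/m)^l$. Its entries are nonnegative. Hence, for any $\mathcal G$-measurable coefficients $y_A$,
$$\mathrm E\Big(\sum_Ay_A\zeta_A\Big)^2\le\sum_A\Big(\frac{3k^2L}m\Big)^{\#A}\mathrm E\,y_A^2.\tag{15}$$

Let $\bar w$ be the mean of $w^V$ over all $k$-subsets of the region. Then $N\sigma\bar w_i$ is the mean of $\sigma\Phi$ over blocks and frames, conditional on $i_0=i$. By (13) and Minkowski's inequality, its coefficient of $\zeta_A$ has $L^2$ norm at most $\pi_i(A)(Cm/l)^l$ for $A\neq\emptyset$. Now (14), (15), Lemma C.3 and $m=Lh$ give
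$$\|N\sigma\bar w_i-1\|_2\le\epsilon_0+2\sqrt{\Omega(N)},\qquad\Omega(N)=\sum_{v,l}\Big(\frac{ek^2}{Nv}\Big)^v\Big(\frac{Cm^3v^2}{k^2l^3}\Big)^l.\tag{16}$$
The sum runs over the types of nonempty subsets that can occur in a frame. We show that $\Omega(N)$ is small.

If $L=1$, then $v=2l$ and
$$\Omega(N)\le\sum_{l\ge1}\Big(\frac{Ck^2m^3}{N^2l^3}\Big)^l.\tag{17}$$
This is small because $k^2m^3/N^2\le c_1^3$.

If $L\ge2$, then $m\le kL$ and (3) give
$$\Big(\frac{Cm^3v^2}{k^2l^3}\Big)^l\le\Big(\frac kv\Big)^l\Big(\frac{CLv}l\Big)^{3l}\le\Big(\frac kv\Big)^ve^{CLv}.$$
For each $v$ there are at most $Lv$ values of $l$, so
$$\Omega(N)\le\sum_{v\ge2}\big(k^3e^{CL}/N\big)^v.$$
Our choice of $L$ gives $L\le3c_1\{1+\log_+(N/k^3)\}$, and hence $k^3/N\le e^{1-L/(3c_1)}$. Thus $\Omega(N)$ is small in this case too.

The derivation of (16) also applies to a single block $V$, with $N$ replaced by $k$ and all other parameters unchanged. We have $\sum_l(Cm^3/l^3)^l\le e^{Cm}$. This gives $\Omega(k)\le e^{Cm}$, by (17) when $L=1$, and by $(ek/v)^v\le e^k$ and $v\le k\le2m$ when $L\ge2$. Therefore
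$$\|k\sigma w_i^V\|_2\le e^{Cm}\qquad(i\in V).\tag{18}$$

### D.4. Error of the final estimator

Given the data, $w_j$ is a mean of $B_0$ independent vectors with expectation $\bar w$. Put $g_j=\sigma_j\sum_iw_{ji}$. By (16) and (18),
$$\|g_j-1\|_2\le\epsilon_0+2\sqrt{\Omega(N)}+\frac{e^{Cm}}{\sqrt{B_0}},\qquad\sigma_j^2\,\mathrm E|w_j|^2\le\frac CN+\frac{e^{Cm}}{kB_0}.$$
The first quantity is small, since $m\le c_1\mu$, $B_0\ge e^{\mu/4}$ and $\mu\ge c_1^{-2}$. For the second, (1), (9) and $k\mu^{3/2}\le N$ give
$$\frac{\sigma_\varepsilon^2\,\mathrm E|w_j|^2}{\sqrt{n_0}}\le\frac C{\sqrt{C_1}}\Big(1+\frac{\mu^{3/2}e^{Cm}}{B_0}\Big)\le\frac C{\sqrt{C_1}}.$$

The vectors $w_1,w_2$ and the data of the fifth period are mutually independent. Given the weights, the two weighted series are jointly Gaussian, with variances $g_j^2+\sigma_\varepsilon^2|w_j|^2$ and covariance $rg_1g_2$. It follows that
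$$\|\widehat r^{\rm M}-r\|_2\le\|g_1g_2-1\|_2+\sqrt{\frac2{n_0}}\ \max_j\mathrm E\big(g_j^2+\sigma_\varepsilon^2|w_j|^2\big).$$
The first term is small because $g_1$ and $g_2$ are independent and close to $1$ in $L^2$. The second is small by the preceding bounds. ∎

## Appendix E. Proof of Corollary 1

Enlarge every block to exactly $k$ voxels per region and merge equal blocks. At most $\min\{B,\binom Nk^2\}\le e^{2\Lambda}$ blocks remain.

Apply Theorem 1 in $\mathcal H(\kappa)$ with $q=2$, $r_0=1$ and $\lambda=2\Lambda$. If $T+\lambda\le\kappa^2/(64k^2\lambda^3)$, then $\tau\le1/2$, and the worst-case error is at least $e^{-1/2}>\gamma$. This proves the first bound in (6). Every estimator is $(N,1)$-local, so the same argument with $\lambda=1$ gives $2T^*\ge T^*+1>\kappa^2/(64N^2)$. This proves the second.

Now let $\kappa\ge k^2\Lambda^6$, and put $y=\kappa^2/(k^2\Lambda^3)\ge k^2\Lambda^9$. Then (6) gives
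$$T^*\ge\max\{1,\ y/512-2y^{1/9}\}\ge cy.$$
The term $k^2\Lambda^9$ in Theorem 2 is at most $y$, and so is absorbed by the first term there. This proves (7).

It remains to compare the two sides. If $k\le N^\theta$, then $\Lambda_1\ge(1-3\theta)\Lambda$. If $\log(eB)\le k$, then $\Lambda_1=\Lambda$. If $k\ge N^{2/5}$ and $\log(eB)>k$, both minima in (7) equal $N^2$. In all cases $\Lambda\le\Lambda_1\log(eN)$. ∎
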